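# The Minimax Exponent for the Optimal Value in Continuous-State Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the optimal value of a discounted Markov decision process with a $d$-dimensional state and two actions can be estimated from $n$ offline transitions. The rewards and transitions have smoothness $s>1$ in the current state, the transitions have smoothness $t>0$ in the next state, the optimal decision boundary is regular, and the sampling density is known. For all $s$, $t$ and $d\ge2$, the minimax error is $n^{-\vartheta+o(1)}$, where
$$
\vartheta=\min\Big\{\frac12,\ \frac{2(s+t)}{2s+2t+d},\ \frac{4s}{4s+d+1},\ \frac{s(s+1)}{2s+d},\ \frac{s(t+2)}{2s+d}\Big\}.
$$
All five regimes occur. Root-$n$ confidence intervals exist when $s>\max\{d/2-t,\,(d+1)/4,\,\sqrt{d/2}\}$, and root-$n$ estimation is impossible below this threshold. Existing guarantees need $s>d/2$. Our estimator removes the feedback of estimation error through the Bellman recursion by pairing a value function and a signed adjoint weight that are accurate in complementary weak senses.

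**Keywords:** Offline reinforcement learning, optimal value, minimax rates, higher-order debiasing, continuous state space.

## 1 Introduction

Logged data on dosing, maintenance or pricing are often examined before anyone commits to optimizing the system. The first quantity of interest is then the best long-run return that any policy could earn. The state is typically a vector of continuous measurements, so a good policy can be learned only at a slow nonparametric rate. The optimal value, however, is a single number. How accurately can it be estimated, and how much smoothness does a root-$n$ confidence interval require?

Two lines of work bear on this question. Off-policy evaluation gives efficient estimators for a fixed policy (Kallus and Uehara, 2022). Offline policy learning bounds the regret of a fitted policy (Hu et al., 2021; Wang et al., 2026). Combining them gives inference for the optimal value when the regret is $o(n^{-1/2})$ (Shi et al., 2022). For an $s$-smooth model with a regular decision boundary, the usual regret bound is $n^{-2s/(2s+d)}$, so this route needs $s>d/2$. To our knowledge, it has been open whether that condition is necessary in a Markov decision process (MDP), and what the minimax rate is when it fails.

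To improve on it, one must estimate the regret itself, and the recursion obstructs this. An error in the value function moves the decision boundary. A displaced boundary changes the future state distribution, which in turn weights all later errors. With standard nuisance estimators, this feedback can exceed the minimax error even after the quadratic bias terms have been removed.

Our approach replaces the optimal value by a surrogate that contains one backward Bellman step from a value function $V$ and one forward step from an adjoint weight $\nu$. Its bias is governed by the product of the errors of $V$ and $\nu$ against smooth test functions. We construct nuisances for which these errors are much smaller than their pointwise errors. The weight $\nu$ is signed and contains a correction for the unknown displacement of the boundary. We then smooth the remaining maximum and debias it to high order. Our contributions are as follows.

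**The minimax exponent.** We prove upper and lower bounds with the same exponent for every $s>1$, $t>0$ and $d\ge2$. The lower bounds hold even when actions do not affect transitions, so the infinite-horizon feedback costs nothing in the exponent.

**The threshold for root-$n$ inference.** Above the threshold in the abstract, our estimator is asymptotically normal, with the variance that would be efficient if the optimal policy were known. For $d=12$ and $t\ge3$, the required smoothness falls from $6$ to $3.25$.

**The role of next-state smoothness.** Fitted value iteration uses smoothness only in the current state. For the optimal value, smoothness in the next state matters in two distinct ways. It controls the cost of distribution shift, and it controls the curvature of the value as the boundary moves.

### 1.1 Related Work

**Optimal value inference.** Luedtke and van der Laan (2016) and Whitehouse et al. (2025) give root-$n$ inference for optimal treatment values under margin and nuisance-rate conditions. The latter smooth the maximum before debiasing. Chen, Chen and Gao (2025) treat one-step problems with a regular boundary, given a nuisance error of $o(n^{-1/4})$ in the supremum norm. Shi et al. (2022) is the closest work on continuous-state MDPs. For finite MDPs, Lu et al. (2026) combine a smoothed maximum with a signed adjoint weight. We use both devices, with a different weight. These papers give sufficient conditions for root-$n$ inference, not minimax rates.

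**Nonlinear functionals.** Higher-order corrections with selective truncation go back to Bickel and Ritov (1988), Kerkyacharian and Picard (1996) and Robins et al. (2008). Our smoother is a policy-weighted version of the twicing kernel of Newey et al. (2004). Chen and Gao (2025) study integrals over unknown level sets and contour sets. Our lower bounds use correlated perturbations as in Robins et al. (2009) and moment matching as in Lepski et al. (1999).

**Paper organization.** Section 2 defines the model, and Section 3 introduces the surrogate. Section 4 gives the estimator and the main theorems. Section 5 constructs the nuisances, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Setup

The state space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. The actions are $0$ and $1$, and the discount $\gamma\in(0,1)$ is fixed. Action $a$ has mean reward $r_a(x)$ and transition density $p_a(y\mid x)$. Write $P_ag(x)=\int p_a(y\mid x)g(y)\,dy$. We observe independent transitions $Z_i=(X_i,A_i,R_i,Y_i)$, $i\le n$, where $Y_i$ is the next state and $|R_i|\le1$.

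For pairs of functions, put $\langle\nu,z\rangle=\sum_a\int\nu_az_a$ and $\|\nu\|_1=\sum_a\|\nu_a\|_1$. Define the backward and forward steps
$$
Q^V_a=r_a+\gamma P_aV,\qquad \rho^\nu(y)=1-\gamma+\gamma\sum_a\int\nu_a(x)p_a(y\mid x)\,dx .
$$
Let $V^*$ be the bounded solution of $V^*=\max_aQ^{V^*}_a$. Our target is the optimal value from a uniform initial state,
$$
J^*=(1-\gamma)\int V^*.
$$
Set $Q^*=Q^{V^*}$, $f^*=Q^*_1-Q^*_0$, $\pi^*_1=\mathbf 1\{f^*>0\}$ and $\pi_0^*=1-\pi_1^*$. The discounted occupancy density $\rho^*$ of $\pi^*$ satisfies $\rho^*=\rho^{\nu^*}$, where $\nu_a^*=\pi_a^*\rho^*$.

For $\alpha>0$, let $k$ be the largest integer smaller than $\alpha$. Let $\mathcal L_\alpha$ consist of the functionals $g\mapsto\partial^\beta g(x)$ with $|\beta|\le k$ and $g\mapsto(\partial^\beta g(x)-\partial^\beta g(x'))/|x-x'|^{\alpha-k}$ with $|\beta|=k$. Define
$$
\|g\|_{C^\alpha}=\sup_{\ell\in\mathcal L_\alpha}|\ell g|,\qquad \|g\|_{-\alpha}=\sup_{\|w\|_{C^\alpha}\le1}\int wg\ \le\ \|g\|_1 .
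$$

**Assumption 1 (Coverage).** The pair $(X,A)$ has a known density $\mu_a(x)\ge1/L$.

**Assumption 2 (Smoothness).** For $s>1$ and $t>0$, we have $\|r_a\|_{C^s}\le L$ and $|\ell\ell'p_a|\le L$ for all $\ell\in\mathcal L_s$ acting on $x$ and $\ell'\in\mathcal L_t$ acting on $y$.

**Assumption 3 (Regular boundary).** Everywhere, $|f^*|+|\nabla f^*|\ge1/L$.

Let $\mathcal M$ be the class of models satisfying these assumptions. Assumption 2 says that $x\mapsto p_a(\cdot\mid x)$ is an $s$-smooth map into $C^t$. It covers $s$-smooth dynamics with smooth additive noise, and low-rank kernels with $s$-smooth and $t$-smooth factors. It implies
$$
\|P_ag\|_{C^s}\le L\|g\|_{-t},\qquad \|\rho^\nu-\rho^{\nu'}\|_{C^t}\le L\|\nu-\nu'\|_1. \tag{1}
$$
Define
$$
\vartheta_1=\frac{2(s+t)}{2s+2t+d},\quad \vartheta_2=\frac{4s}{4s+d+1},\quad \vartheta_3=\frac{s(s+1)}{2s+d},\quad \vartheta_4=\frac{s(t+2)}{2s+d},
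$$
and put $\vartheta_0=\min_{1\le i\le4}\vartheta_i$ and $\vartheta=\min\{1/2,\vartheta_0\}$.

Constants in $\lesssim$ do not depend on $n$ or on the model in $\mathcal M$. We write $U\prec a_n$ if, for every $c>0$, there is $C$ such that $\mathbb P(|U|>a_n\log^Cn)\le\log^{-c}n$ for large $n$, uniformly over $\mathcal M$. First- and second-moment bounds imply such a relation by Markov's inequality. The relation is preserved under sums of polylogarithmically many terms that satisfy it uniformly.

## 3 Decoupling the Bellman Recursion

For bounded $V$ and integrable $\nu$, define the surrogate
$$
\Psi(V,\nu)=(1-\gamma)\int V+\int\rho^\nu\big(\max_aQ^V_a-V\big).
$$
Given $(V,\nu)$, both $Q^V$ and $\rho^\nu$ are affine in the data distribution. The surrogate therefore contains no fixed point.

**Proposition 1.** Let $z_a=\gamma P_a(\max_{a'}Q^V_{a'}-V)$. Then $\|z\|_{C^s}\lesssim\|V-V^*\|_{-t}$ and
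$$
\big|\Psi(V,\nu)-J^*-\langle\nu-\nu^*,z\rangle\big|\lesssim\|V-V^*\|_{-t}^2 .
$$

Thus $V$ needs to be accurate only against $t$-smooth functions, and $\nu$ only against one $s$-smooth function.

## 4 Inference for the Optimal Value

### 4.1 Orthogonal Score and Higher-Order Corrections

Replacing $t$ by $\min\{t,s\}$ leaves $\vartheta_0$ unchanged and preserves Assumption 2 up to a change of $L$. We therefore assume $t\le s$ in the construction and its analysis. Fix a small $\theta\in(0,s-1)$ and put
$$
h=n^{-1/(2s+d)},\qquad \delta=h^s,\qquad \zeta=h^{s+t}+n^{-1/2},\qquad N=\lceil(2s+d)/\theta\rceil .
$$

Section 5 supplies four nuisances: $\widehat Q$, $V$, $\widehat\rho$ and $\nu$. Set $\widehat f=\widehat Q_1-\widehat Q_0$, $\widehat\pi_1=\mathbf 1\{\widehat f>0\}$, $\widehat\pi_0=1-\widehat\pi_1$ and $\widehat V=\max_a\widehat Q_a$. Abbreviate $Q=Q^V$, $f=Q_1-Q_0$ and $\rho=\rho^\nu$. Define the score
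$$
\varphi(Z)=(1-\gamma)\int\widehat V+\frac{\widehat\pi_A(X)\widehat\rho(X)\{R+\gamma V(Y)-\widehat Q_A(X)\}+\gamma\nu_A(X)(\widehat V-V)(Y)}{\mu_A(X)} .
$$
Since $\max_aQ_a=\sum_a\widehat\pi_aQ_a+f_+-\widehat\pi_1f$, we have, conditionally on the nuisances,
$$
\Psi(V,\nu)=\mathbb E\varphi+\Lambda+\Omega, \tag{2}
$$
where
$$
\Lambda=\sum_a\int(\rho-\widehat\rho)\widehat\pi_a(Q_a-\widehat Q_a),\qquad \Omega=\int\rho\,(f_+-\widehat\pi_1f).
$$
We estimate the three terms separately.

**Sample measures.** On a block of $m=\lfloor n/\log^2n\rfloor$ observations, define
$$
\widetilde Q_a^V=\frac1m\sum_i\frac{\mathbf 1\{A_i=a\}(R_i+\gamma V(Y_i))}{\mu_a(X_i)}\,\boldsymbol\delta_{X_i},\qquad
\widetilde\rho^{\,\nu}=1-\gamma+\frac\gamma m\sum_i\frac{\nu_{A_i}(X_i)}{\mu_{A_i}(X_i)}\,\boldsymbol\delta_{Y_i},
$$
where $\boldsymbol\delta_x$ is a point mass. These measures are unbiased for $Q_a^V$ and $\rho^\nu$. Each copy of $\widetilde Q$ or $\widetilde\rho$ below uses a new block. We use $O(\log n)$ blocks, and the remaining $n-o(n)$ observations form the main sample.

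**The shift term.** Let $K$ be a smooth even kernel supported in the ball of radius $1/4$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $K_\lambda$ denote convolution with $\lambda^{-d}K(\cdot/\lambda)$. Define
$$
S_a^\lambda=\widehat\pi_aK_\lambda+K_\lambda\widehat\pi_a-K_\lambda\widehat\pi_aK_\lambda=\widehat\pi_a-(I-K_\lambda)\widehat\pi_a(I-K_\lambda). \tag{3}
$$
Its integral kernel is symmetric, is bounded by $C\lambda^{-d}$, and vanishes when $|x-y|>\lambda$. With $\lambda_*=n^{-2/(2s+2t+d)}$, set
$$
\widehat\Lambda=\sum_a\int S_a^{\lambda_*}(\widetilde Q^V_a-\widehat Q_a)\,d(\widetilde\rho^{\,\nu}-\widehat\rho).
$$

**The regret term.** Let $\psi$ be the convolution of $x\mapsto x_+$ with a smooth even probability density supported in $[-1/n,1/n]$. Let $h_j=2^{-j}h$ for $0\le j\le J$, where $b=h_J$ is the smallest such scale that is at least $h^{s-\theta}$. Put $D_0=K_h$ and $D_j=K_{h_j}-K_{h_{j-1}}$.

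Take independent copies $\widetilde f^{(1)},\dots,\widetilde f^{(N)}$ of $\widetilde Q_1^V-\widetilde Q_0^V$. For $\mathbf j\in\{0,\dots,J\}^k$, define
$$
\widetilde e_j^{(i)}=D_j\widetilde f^{(i)}-\mathbf 1\{j=0\}\widehat f,\qquad \widetilde e_{\mathbf j}=\prod_{i=1}^k\widetilde e^{(i)}_{j_i},\qquad |\mathbf j|=\sum_ij_i .
$$
Let $w_0=1$ and $w_l=h_l^t$ for $1\le l\le J$. Let $\mathcal K_k$ be the set of pairs $(l,\mathbf j)$ with
$$
\min\{h_l,h_{j_1},\dots,h_{j_k}\}^{2-k}\;w_l\prod_{i=1}^kh_{j_i}^s>n^{-\vartheta_0}. \tag{4}
$$
The left side bounds the mean of the corresponding term up to logarithms, so we keep only the terms that may matter. Set
$$
\widehat\Omega=\sum_{k=2}^N\frac1{k!}\sum_{(l,\mathbf j)\in\mathcal K_k}\int\psi^{(k)}(\widehat f)\,(D_l\widetilde\rho^{\,\nu})\,\widetilde e_{\mathbf j}.
$$
The estimator $\widehat J$ is the average of $\varphi$ over the main sample, plus $\widehat\Lambda+\widehat\Omega$.

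### 4.2 Theoretical Results

Define
$$
\varphi^*(Z)=\frac{\nu_A^*(X)}{\mu_A(X)}\{R+\gamma V^*(Y)-Q_A^*(X)\}.
$$
This is the efficient influence function for evaluating $\pi^*$ as a known policy (Kallus and Uehara, 2022).

**Theorem 1 (Upper bound).** For every $\eta>0$ and every sufficiently small $\theta$, uniformly over $\mathcal M$,
$$
\widehat J-J^*=\frac1n\sum_{i=1}^n\varphi^*(Z_i)+o_P\big(n^{-1/2}+n^{-\vartheta_0+\eta}\big).
$$

**Theorem 2 (Lower bound).** Let $L$ exceed a constant depending on $(s,t,d)$, and let $\mu\equiv1/2$. For every $\eta>0$,
$$
\liminf_{n\to\infty}\ \inf_{\widetilde J}\ \sup_{\mathcal M}\ \mathbb P\big(|\widetilde J-J^*|\ge n^{-\vartheta-\eta}\big)\ge\frac13,
$$
where the infimum is over all estimators.

**Corollary 1 (Root-$n$ threshold).** Let $s_*=\max\{d/2-t,\,(d+1)/4,\,\sqrt{d/2}\}$. Suppose that $s>s_*$ and $\operatorname{Var}\varphi^*>0$, and let $\widehat\sigma^2$ be the variance of $\varphi$ over the main sample. Then
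$$
\sqrt n\,(\widehat J-J^*)/\widehat\sigma\xrightarrow{d}N(0,1).
$$
If $s<s_*$, no estimator is uniformly root-$n$ consistent over the class in Theorem 2.

**Remark 1.** For $d=20$, the pairs $(s,t)=(3,1)$, $(3,3)$, $(\frac32,1)$ and $(\frac32,\frac14)$ make $\vartheta_1$, $\vartheta_2$, $\vartheta_3$ and $\vartheta_4$ the unique minimum, respectively. We always have $\vartheta_0>2s/(2s+d)$, and the difference tends to zero as $t\downarrow0$. A polynomial gain over the regret bound thus requires some next-state smoothness, and any positive amount gives one.

**Remark 2.** Corollary 1 remains true under the weaker assumption that $p_a$ is bounded in $C^s$ for each fixed $y$ and in $C^t$ for each fixed $x$. One then uses the uncorrected weight $\nu^\circ$ of Section 5.2 in place of $\nu$; see Appendix D.3.

## 5 Nuisance Estimation

Each recursion below starts at zero and runs for $T=\lceil\log n/(1-\gamma)\rceil$ rounds, so that $\gamma^T\le1/n$. We measure smoothness at scale $\lambda$ by
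$$
|g|_\lambda=\max_{|\beta|\le M}\lambda^{|\beta|}\|\partial^\beta g\|_\infty .
$$
All bounds on this norm hold for any fixed $M\ge s$, with constants depending on $M$.

### 5.1 Policy and Value Estimation

First run fitted value iteration, $U_i=\max_aK_h\widetilde Q_a^{U_{i-1}}$, and let $\widehat Q_a=K_h\widetilde Q_a^{U_{T-1}}$ be the last fit. This determines $\widehat\pi$ and the operators (3). Next run
$$
V_i=\sum_aS_a^h\,\widetilde Q_a^{V_{i-1}},\qquad V=V_T .
$$

**Proposition 2.** We have $|\widehat Q_a-K_hQ_a^*|_h\prec\delta$, $\ \|V-V^*\|_\infty\prec\delta$ and $\|V-V^*\|_{-t}\prec\zeta$.

### 5.2 Adjoint Weight Estimation

The optimal weight satisfies
$$
\nu_a^*=\widehat\pi_a\rho^{\nu^*}+(2a-1)\Gamma^*,\qquad \Gamma^*=(\pi_1^*-\widehat\pi_1)\rho^*.
$$
The source $\Gamma^*$ is the mass that $\widehat\pi$ assigns to the wrong action. Given an estimate $\Gamma$, consider the recursion
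$$
\nu_{i,a}=S_a^h\,\widetilde\rho^{\,\nu_{i-1}}+(2a-1)\Gamma. \tag{5}
$$
Run it first with $\Gamma=0$, call the result $\nu^\circ$, and put $\widehat\rho=K_h\widetilde\rho^{\,\nu^\circ}$. Next define
$$
\kappa=\min\Big\{t,\ \frac{s(d-1)}{2s+d},\ s(s-1-\theta)\Big\},\qquad \lambda_{\mathbf j}=2^{|\mathbf j|}h^{\kappa/s}.
$$
Using new blocks for the products $\widetilde e_{\mathbf j}$, set
$$
\Gamma=\sum_{k=1}^N\frac1{k!}\sum_{\mathbf j:\ \lambda_{\mathbf j}\le1}K_{\lambda_{\mathbf j}}\big[\widehat\rho\,\psi^{(k+1)}(\widehat f)\,\widetilde e_{\mathbf j}\big]. \tag{6}
$$
Terms built from finer scales are noisier, but their means are smaller, so they tolerate stronger smoothing. This keeps $\Gamma$ small in $L^2$, which is needed because it enters the sampling weights. Finally, run (5) with this $\Gamma$ and let $\nu=\nu_T$.

**Proposition 3.**

1. $\|\widehat\rho-\rho^*\|_\infty\prec h^t$ and $|\widehat\rho|_h+\|\widehat\rho\|_{C^t}\prec1$.
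2. $\|\nu\|_2\lesssim1$ with probability tending to one, and $\|\nu-\nu^*\|_1\prec h^t+h^{s-1/2}$.
3. If $z$ depends on the data only through $(\widehat Q,V)$ and $\|z\|_{C^s}\le1$, then $\langle\nu-\nu^*,z\rangle\prec h^{s+\kappa}+n^{-1/2}$.

## 6 Discussion

We have identified the minimax exponent for the optimal value of a smooth MDP at every level of smoothness $s>1$, $t>0$. Valid root-$n$ intervals are available well below the smoothness at which regret bounds become negligible.

The results determine exponents, not subpolynomial factors, and leave the case $s=s_*$ undecided. The estimator uses knowledge of $(s,t)$. The model has two actions, a periodic state space, independent transitions and a known sampling density. An unknown rough sampling density may change the exponent, and we regard that case as the main remaining question.

# Appendix

At each step of the construction, we condition on the blocks used in earlier steps and on the bounds already established for them. There are polylogarithmically many such bounds, so their total failure probability tends to zero.

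## A Preliminaries

### A.1 Kernel and Sampling Bounds

For $0<\alpha\le s$ and $\lambda\le\lambda'\le1$,
$$
\|(I-K_\lambda)g\|_\infty\lesssim\lambda^\alpha\|g\|_{C^\alpha},\qquad |K_{\lambda'}g|_\lambda\lesssim\|g\|_\infty,\qquad |(K_\lambda-K_{\lambda'})g|_\lambda\lesssim(\lambda')^\alpha\|g\|_{C^\alpha}. \tag{7}
$$
The first bound follows from Taylor's theorem and the second from differentiating the kernel. They give the third because $K_\lambda-K_{\lambda'}=K_\lambda(I-K_{\lambda'})-K_{\lambda'}(I-K_\lambda)$. We also use the elementary bounds $|gg'|_\lambda\lesssim|g|_\lambda|g'|_\lambda$ and $\|g\|_{C^\alpha}\lesssim\lambda^{-\alpha}|g|_\lambda$.

Let $\Xi$ be one of the sample measures minus its mean, with $\|V\|_\infty\lesssim1$ or $\|\nu\|_2\lesssim1$ as appropriate. Since $1/\mu\le L$ and $p_a\le L$,
$$
\mathbb E\Big(\int g\,d\Xi\Big)^2\lesssim\|g\|_2^2/m. \tag{8}
$$
If the weights of the point masses are bounded, then
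$$
|K_h\Xi|_h+\|S_a^h\Xi\|_\infty\prec\delta. \tag{9}
$$
Indeed, at a fixed point, each scaled derivative of $K_h\Xi$ is an average of $m$ centered variables whose magnitude and variance are $O(h^{-d})$, and $nh^d=\delta^{-2}$. Apply Bernstein's inequality on a grid of polynomially small mesh, and extend by Lipschitz continuity. The same argument applies to $K_h(\widehat\pi_a\Xi)$, which gives the bound for $S_a^h\Xi$.

### A.2 Integration along the Boundary

Write $d\sigma_g=\psi''(g)\,dx$ and $c_0=1/(6L\sqrt d)$.

**Lemma 1.** Suppose that $g$ is continuously differentiable, $\|g-f^*\|_\infty+\|\nabla g-\nabla f^*\|_\infty\le c_0$, and $n>1/c_0$.

1. $\operatorname{Leb}\{|g|\le\varepsilon\}\lesssim\varepsilon$, and $\sigma_g(B)\lesssim r^{d-1}$ for every ball $B$ of radius $r$.
2. If $g$ is smooth and $|\nabla g|_\lambda\lesssim1$, then for each fixed $q\ge0$ there are functions $a_\beta$ with $\|a_\beta\|_\infty\lesssim1$ such that, for all smooth $F$,
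$$
\int\psi^{(q+2)}(g)F=\lambda^{-q}\sum_{|\beta|\le q}\int a_\beta\,\lambda^{|\beta|}\partial^\beta F\,d\sigma_g .
$$
In particular, this integral is $O(\lambda^{-q}|F|_\lambda)$.

*Proof.* Where $|g|\le c_0$, Assumption 3 gives $|\nabla f^*|\ge1/(2L)$. Since $s>1$, the gradients $\nabla f^*$ are equicontinuous over $\mathcal M$. Hence there is a constant $r_0>0$ such that, on each cube of side $r\le r_0$ meeting $\{|g|\le c_0\}$, some partial derivative of $g$ has constant sign and magnitude at least $c_0$.

Integrate first in that coordinate. For $\phi\ge0$ supported in $[-c_0,c_0]$, the integral of $\phi(g)$ over the cube is at most $c_0^{-1}r^{d-1}\int\phi$. Covering by cubes proves part 1.

For part 2, put $v=\nabla g/|\nabla g|^2$ on $\{|g|<c_0\}$. For $q\ge1$, the function $\psi^{(q+1)}(g)$ is compactly supported in this set, and $\psi^{(q+2)}(g)=v\cdot\nabla[\psi^{(q+1)}(g)]$. Integrating by parts $q$ times applies the operator $F\mapsto-\operatorname{div}(Fv)$ to $F$ a total of $q$ times. The claim follows from $|\partial^\beta v|\lesssim\lambda^{-|\beta|}$. ∎

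## B Proof for Section 3

*Proof of Proposition 1.* The identity $\rho^*=\rho^{\nu^*}$ gives
$$
\langle\nu^*,Q^V\rangle-\int\rho^*V=\langle\nu^*,r\rangle-(1-\gamma)\int V .
$$
Taking $V=V^*$ shows that $J^*=\langle\nu^*,r\rangle$. With $u=\max_aQ_a^V-V$, it follows that
$$
\Psi(V,\nu)-J^*=\int(\rho^\nu-\rho^*)u+\int\rho^*\Big(\max_aQ_a^V-\sum_a\pi_a^*Q_a^V\Big).
$$
The first term equals $\langle\nu-\nu^*,z\rangle$.

Let $\varepsilon=\|Q_1^V-Q_0^V-f^*\|_\infty$, which is $O(\|V-V^*\|_{-t})$ by (1). The bracket in the second term lies between zero and $\varepsilon\mathbf 1\{|f^*|\le\varepsilon\}$. Since $\rho^*$ is bounded, Lemma 1 bounds this term by $O(\varepsilon^2)$.

Finally, $u=(\max_aQ_a^V-\max_aQ_a^*)+(V^*-V)$. Thus (1) gives $\|u\|_{-t}\lesssim\|V-V^*\|_{-t}$, and a second use of (1) bounds $z$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 2

If $U_{i-1}$ is bounded, then $Q^{U_{i-1}}$ is bounded in $C^s$. By (7) and (9),
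$$
\|U_i-V^*\|_\infty\le\gamma\|U_{i-1}-V^*\|_\infty+O_\prec(\delta).
$$
By induction the iterates stay bounded and $\|U_{T-1}-V^*\|_\infty\prec\delta$. Another use of (7) and (9) proves the first claim. It implies $\|\widehat Q-Q^*\|_\infty\prec\delta$ and $\|\widehat Q\|_{C^s}\prec1$.

Now write $V_i=\sum_a\widehat\pi_aQ_a^{V_{i-1}}+\varepsilon_i$, and suppose that $V_{i-1}$ is bounded. By (3) and (7), the conditional mean of $\varepsilon_i$ is $O(\delta)$ in $\|\cdot\|_\infty$ and $O(h^{s+t})$ in $\|\cdot\|_{-t}$. Its centered part $G$ satisfies $\|G\|_\infty\prec\delta$ by (9).

For the weak norm of $G$, let $\lambda_j=2^jh$, stopping at $\lambda_{j_*}\in(1/2,1]$. Then
$$
I=(I-K_h^2)+\sum_{j<j_*}(K_{\lambda_j}-K_{\lambda_{j+1}})(K_{\lambda_j}+K_{\lambda_{j+1}})+K_{\lambda_{j_*}}^2 .
$$
For $\lambda\ge h$, the kernel of $K_\lambda S_a^h$ is $O(\lambda^{-d})$ and has width $O(\lambda)$. Hence (8) gives $\mathbb E\|K_\lambda G\|_1\lesssim(m\lambda^d)^{-1/2}$, and likewise $\mathbb E\|G\|_1\lesssim(mh^d)^{-1/2}$. Moving the difference operators onto the test function gives
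$$
\mathbb E\|G\|_{-t}\lesssim\sum_{j\le j_*}\lambda_j^t(m\lambda_j^d)^{-1/2}\prec\zeta .
$$
Therefore $\|\varepsilon_i\|_\infty\prec\delta$ and $\|\varepsilon_i\|_{-t}\prec\zeta$.

Let $g=V^*-\sum_a\widehat\pi_aQ_a^*$. It is bounded by $\|\widehat f-f^*\|_\infty$ and vanishes where $|f^*|$ exceeds that number. Thus $\|g\|_\infty\prec\delta$ and $\|g\|_1\prec\delta^2\le\zeta$. With $\mathcal P=\sum_a\widehat\pi_aP_a$,
$$
V_i-V^*=\gamma\mathcal P(V_{i-1}-V^*)+\varepsilon_i-g .
$$
This keeps the iterates bounded and gives $\|V-V^*\|_\infty\prec\delta$. For $j\ge1$, (1) gives $\|\mathcal P^jw\|_\infty\le L\|w\|_{-t}$. Unrolling the recursion therefore gives $\|V-V^*\|_{-t}\prec\zeta$. ∎

### C.2 Expansion of the Smoothed Maximum

By Proposition 2 and (1), $\|f-f^*\|_\infty\prec\zeta\lesssim\delta$ and $\|f\|_{C^s}\lesssim1$. Put $e_j=\mathbb E\widetilde e_j^{(i)}$ and $e=\sum_je_j=K_bf-\widehat f$. By (7),
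$$
|e_j|_{h_j}\prec h_j^s,\qquad |e|_b\prec\delta,\qquad |\nabla e|_b\prec\delta/b\le h^\theta .
$$
Proposition 2 also gives $\|\nabla\widehat f-\nabla f^*\|_\infty\prec h^{s-1}$ and $|\nabla\widehat f|_h\lesssim1$. Lemma 1 thus applies to $\widehat f$ at every scale $\lambda\le h$, and to $\widehat f+\tau e$ at scale $b$ for all $\tau\in[0,1]$.

For $i\in\{0,1\}$ and $|W|_b\prec1$, Taylor's formula gives
$$
\int W\psi^{(i)}(K_bf)=\sum_{k=0}^N\frac1{k!}\int W\psi^{(k+i)}(\widehat f)\,e^k+O_\prec(1/n), \tag{10}
$$
because Lemma 1 bounds the integral remainder by $O_\prec(b^{-N}\delta^{N+1})$ and $h^{\theta N}\le1/n$.

The next lemma controls the individual terms. Write $\sigma=\sigma_{\widehat f}$.

**Lemma 2.** For $1\le i\le k$, let $G_i=\widetilde e^{(i)}_{j_i}$, with scale $\lambda_i=h_{j_i}$ and amplitude $A_i=\lambda_i^s$. Optionally include $G_0=D_l\widetilde\rho^{\,\nu}$, where $\|\nu\|_2\lesssim1$, with $\lambda_0=h_l$ and $A_0=w_l$. Let $\lambda=\min_i\lambda_i$. For a fixed function $W$, put $U=\int W\psi^{(q+2)}(\widehat f)\prod_iG_i$. Then
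$$
|\mathbb EU|\prec|W|_h\,\sigma(\operatorname{supp}W)\,\lambda^{-q}\prod_iA_i,
$$
$$
\operatorname{Var}U\prec|W|_h^2\,\sigma(\operatorname{supp}W)\,\lambda^{-2q}\max_{I\supseteq\{1,\dots,k\}}\Big(\min_{i\in I}\lambda_i\Big)^{d-1}\prod_{i\in I}\frac1{n\lambda_i^d}\prod_{i\notin I}A_i^2 .
$$

*Proof.* By Lemma 1 and the product rule, $U$ is a sum of boundedly many terms $\lambda^{-q}\int a\prod_iG_i'\,d\sigma$. Here $G_i'=\lambda_i^{|\beta_i|}\partial^{\beta_i}G_i$ and $|a|\lesssim|W|_h\mathbf 1_{\operatorname{supp}W}$. The fields are independent, and $\|\mathbb EG_i'\|_\infty\prec A_i$. This proves the first bound.

Each centered field has the form $G_i'-\mathbb EG_i'=\phi_i*\Xi_i$, where $\phi_i$ is $O(\lambda_i^{-d})$ and supported in a ball of radius $\lambda_i$. Expand the product according to the nonempty set $I$ of centered factors. Apart from $\lambda^{-q}$, the corresponding term is the integral against $\bigotimes_{i\in I}\Xi_i$ of
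$$
H\big((u_i)_{i\in I}\big)=\int a(x)\prod_{i\notin I}\mathbb EG_i'(x)\prod_{i\in I}\phi_i(x-u_i)\,d\sigma(x).
$$
Applying (8) in each variable bounds its second moment by $Cm^{-|I|}\|H\|_2^2$.

The integral $\int\phi_i(x-u)\phi_i(x'-u)\,du$ is $O(\lambda_i^{-d})$ and vanishes for $|x-x'|>2\lambda_i$. Part 1 of Lemma 1 therefore gives
$$
\|H\|_2^2\prec|W|_h^2\,\sigma(\operatorname{supp}W)\Big(\min_{i\in I}\lambda_i\Big)^{d-1}\prod_{i\in I}\lambda_i^{-d}\prod_{i\notin I}A_i^2 .
$$
This is the stated bound with a maximum over all nonempty $I$. Adding to $I$ an index $i\ge1$ with $\lambda_i=rh$ multiplies the maximized expression by at least $r^{d-1}r^{-d-2s}\ge1$. We may thus restrict to $I\supseteq\{1,\dots,k\}$. ∎

### C.3 Proof of Proposition 3

**Stability of the recursion.** Consider (5) with any fixed $\Gamma$ such that $\|\Gamma\|_2=o(1)$. Let $\Delta_i=\nu_i-\nu^*$. Then
$$
\Delta_{i,a}=\widehat\pi_a(\rho^{\nu_{i-1}}-\rho^*)+E_{i,a},\qquad E_{i,a}=(2a-1)(\Gamma-\Gamma^*)+B_{i,a}+S_a^h\Xi_i, \tag{11}
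$$
where $B_{i,a}=-(I-K_h)\widehat\pi_a(I-K_h)\rho^{\nu_{i-1}}$. Lemma 1 gives $\|\Gamma^*\|_1\prec\delta$.

Suppose that $\|\Delta_{i-1}\|_1\le2$ and $\|\nu_{i-1}\|_2\le2+3L$, as holds initially. Then $\|\rho^{\nu_{i-1}}\|_{C^t}\le1+3L$. By (7) and (8), $\|B_i\|_\infty\lesssim h^t$ and $\|S_a^h\Xi_i\|_2\prec\delta$. Hence $\|\nu_i\|_2\le1+3L+o(1)$ and
$$
\|\Delta_i\|_1\le\gamma\|\Delta_{i-1}\|_1+2\|\Gamma\|_1+O_\prec(h^t).
$$
The induction continues, and we obtain
$$
\|\Delta_T\|_1\prec h^t+\|\Gamma\|_2. \tag{12}
$$

When $\Gamma=0$, the same induction with (9) also bounds $\|\nu_i\|_\infty$. Thus $\|\rho^{\nu^\circ}-\rho^*\|_\infty\prec h^t$ by (1), and $|\widehat\rho-K_h\rho^{\nu^\circ}|_h\prec\delta$ by (9). Together with (7), this proves part 1.

**Size of the correction.** Let $F_{\mathbf j}=\widehat\rho\,\psi^{(k+1)}(\widehat f)\widetilde e_{\mathbf j}$. Apply Lemma 2 with $q=k-1$, and use $\delta\le\lambda\le h$. For fixed $W$,
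$$
\Big|\mathbb E\!\int WF_{\mathbf j}\Big|\prec|W|_h\,\sigma(\operatorname{supp}W)\,\delta2^{-s|\mathbf j|},\qquad
\operatorname{Var}\!\int WF_{\mathbf j}\prec|W|_h^2\,\sigma(\operatorname{supp}W)\,\delta^2h^{d-1}2^{d|\mathbf j|}. \tag{13}
$$
Every term retained in (6) has $h\le\lambda_{\mathbf j}\le1$, since $\kappa\le s$. To evaluate $K_{\lambda_{\mathbf j}}F_{\mathbf j}$ at $x$, take $W$ to be the kernel centered at $x$. It has $|W|_h\lesssim\lambda_{\mathbf j}^{-d}$ and is supported in a ball $B_x$ of radius $\lambda_{\mathbf j}$. We have $\sigma(B_x)\lesssim\lambda_{\mathbf j}^{d-1}$ and $\int\sigma(B_x)\,dx\lesssim\lambda_{\mathbf j}^d$. Integrating (13) over $x$ gives
$$
\mathbb E\|K_{\lambda_{\mathbf j}}F_{\mathbf j}\|_2^2\prec\frac{\delta^2}{\lambda_{\mathbf j}}+\delta^2h^{d-1}2^{d|\mathbf j|}\lambda_{\mathbf j}^{-d}\le\frac{2\delta^2}h .
$$
Thus $\|\Gamma\|_2\prec h^{s-1/2}$, and (12) proves part 2.

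**Accuracy of the correction.** Let $w$ be determined by $(\widehat Q,V)$, with $\|w\|_{C^s}\lesssim1$. In $\int w\Gamma^*$, make the following replacements in order.

- Replace $w$ by $K_hw$ and $\rho^*$ by $\widehat\rho$. The cost is $O_\prec(\delta h^t)$, because $\|\pi_1^*-\widehat\pi_1\|_1\prec\delta$.
- Replace $\pi_1^*$ by $\mathbf 1\{K_bf>0\}$. By Lemma 1, the cost is $O_\prec(\zeta+b^s)$.
- Replace both indicators by $\psi'$. The cost is $O_\prec(1/n)$.

Since $b^s\lesssim h^{s+\kappa}$, expansion (10) now gives
$$
\int w\Gamma^*=\sum_{k=1}^N\frac1{k!}\sum_{\mathbf j}\mathbb E\int(K_hw)F_{\mathbf j}+O_\prec(h^{s+\kappa}+n^{-1/2}).
$$
We compare this with $\int w\Gamma$ term by term, using (13). An omitted term is $O_\prec(\delta2^{-s|\mathbf j|})$, and $2^{-s|\mathbf j|}<h^\kappa$ for such a term. A retained term uses $K_{\lambda_{\mathbf j}}w$ in place of $K_hw$. By (7), its bias is $O_\prec(\lambda_{\mathbf j}^s\delta2^{-s|\mathbf j|})=O_\prec(\delta h^\kappa)$. Up to logarithms, its standard deviation is at most
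$$
\delta h^{(d-1)/2-d\kappa/(2s)}\le\delta h^\kappa,
$$
by the definition of $\kappa$. Hence
$$
\int w(\Gamma-\Gamma^*)\prec h^{s+\kappa}+n^{-1/2}. \tag{14}
$$

**Propagation.** Put $z^{(0)}=z$ and $z_a^{(i+1)}=\gamma P_a\big(\sum_{a'}\widehat\pi_{a'}z_{a'}^{(i)}\big)$. These functions are determined by $(\widehat Q,V)$. Contraction in the supremum norm and (1) give $\|z^{(i)}\|_{C^s}\lesssim\gamma^i$. Unrolling (11),
$$
\langle\Delta_T,z\rangle=\sum_{i=0}^{T-1}\langle E_{T-i},z^{(i)}\rangle+\langle\Delta_0,z^{(T)}\rangle. \tag{15}
$$
The last term is $O(1/n)$. The terms $B_i$ contribute $O(h^{s+t})$ by (7), and the centered terms contribute $O_\prec(n^{-1/2})$ by (8). The source terms sum to $\int w(\Gamma-\Gamma^*)$ with $w=\sum_{i<T}(z_1^{(i)}-z_0^{(i)})$. Bound (14) proves part 3. ∎

## D Proof of Theorem 1 and Corollary 1

Put $\omega=(2s+d)\vartheta_0-2s$ and $\bar d=2s+2t+d$. Then $n^{-\vartheta_0}=h^{2s+\omega}$, and
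$$
\omega=\min\Big\{\frac{2td}{\bar d},\ \frac{2s(d-1)}{4s+d+1},\ s(s-1),\ st\Big\}. \tag{16}
$$

### D.1 The Feedback and Shift Terms

Propositions 1–3 give
$$
\Psi(V,\nu)-J^*\prec\zeta(h^{s+\kappa}+n^{-1/2})+\zeta^2\lesssim h^{2s+t+\kappa}+\delta n^{-1/2}.
$$
We have $t+\kappa\ge\omega-s\theta$. This is immediate from (16) when $\kappa=t$ or $\kappa=s(s-1-\theta)$. In the remaining case, $t\le s$ gives
$$
t+\kappa\ge\frac{t(2s+2d-1)}{2s+d}\ge\frac{2td}{\bar d}.
$$
Consequently,
$$
\Psi(V,\nu)-J^*\prec h^{2s+\omega-s\theta}+\delta n^{-1/2}. \tag{17}
$$

Next, $\|\rho-\widehat\rho\|_{C^t}\prec1$ and $\|Q-\widehat Q\|_{C^s}\prec1$. By (3) and (7), the bias of $\widehat\Lambda$ is $O_\prec(\lambda_*^{s+t})=O_\prec(n^{-\vartheta_1})$. Expanding its two independent measures around their means and using (8),
$$
\operatorname{Var}\widehat\Lambda\lesssim\frac{\|\rho-\widehat\rho\|_\infty^2+\|Q-\widehat Q\|_\infty^2}m+\frac{\lambda_*^{-d}}{m^2}.
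$$
Since $n^{-1}\lambda_*^{-d/2}=n^{-\vartheta_1}$, Propositions 2 and 3 give
$$
\widehat\Lambda-\Lambda\prec n^{-\vartheta_1}+n^{-1/2}(h^t+h^{s-1/2}). \tag{18}
$$

### D.2 The Regret Term

The map $g\mapsto g_+-\widehat\pi_1g$ is pointwise $1$-Lipschitz. At $g=f$ and $g=K_bf$, its values are $O_\prec(\delta)$ and vanish outside a set of measure $O_\prec(\delta)$. Replacing $(\rho,f)$ by $(K_b\rho,K_bf)$ therefore changes $\Omega$ by
$$
O_\prec(\delta^2b^t+\delta b^s)=O_\prec(h^{2s+\omega-s\theta}).
$$
The function $(K_bf)_+-\widehat\pi_1K_bf$ differs from $\psi(K_bf)-\psi(\widehat f)-\psi'(\widehat f)e$ by $O(1/n)$ in $L^1$. By (10),
$$
\Omega=\sum_{k=2}^N\frac1{k!}\sum_{l,\mathbf j}\mathbb E\int\psi^{(k)}(\widehat f)(D_l\widetilde\rho^{\,\nu})\widetilde e_{\mathbf j}+O_\prec(h^{2s+\omega-s\theta}).
$$
By Lemma 2 and (4), each term omitted from $\widehat\Omega$ has mean $O_\prec(h^{2s+\omega})$. We show that each retained term has standard deviation of at most this order.

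For the rest of this subsection, define real exponents $x,y,v$ by
$$
2^{-\max_ij_i}=h^x,\qquad 2^{-|\mathbf j|}=h^{x+y},\qquad 2^{-l}=h^v .
$$
They satisfy $0\le x,v\le s-1$ and $0\le y\le(k-1)x$. Put
$$
G=(k-2)(s-1-\max\{x,v\})+t(1+v)\mathbf 1\{l>0\}\ \ge0 .
$$
The retention rule (4) reads
$$
G+s(x+y)<\omega. \tag{19}
$$
There are two index sets in the variance bound of Lemma 2.

**The set $I=\{1,\dots,k\}$.** Its contribution to the standard deviation is $h^{2s+G+(d-1-x-dy)/2}$. We must show that
$$
G+(d-1-x-dy)/2\ge\omega. \tag{20}
$$

First, $G\ge(k-2)(s-1-x)$. This is clear if $v\le x$. If $v>x$, then $G$ is the value at $v$ of an affine function on $[x,s-1]$. At the right endpoint this function equals $st\ge\omega>G$. So $G$ is at least its value at the left endpoint, which gives the claim.

Put $z=\omega/(2s)$. By (16), $(4s+d+1)z\le d-1$ and $z\le(s-1)/2$. Suppose that (20) fails. Together with (19), this gives
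$$
x+y<2z,\qquad x+dy>d-1-4sz\ge(d+1)z .
$$
Hence $y>z$ and $x<z$. It follows that $k\ge3$ and $x\in(z/(k-1),z)$.

Consider the affine function $F(x')=s(x'+z)+(k-2)(s-1-x')-2sz$. We have $F(z)\ge0$ and
$$
F\Big(\frac z{k-1}\Big)=(k-2)\Big(s-1-\frac{(s+1)z}{k-1}\Big)\ge0 .
$$
The last inequality holds because $(s+1)z/2\le s-1$: use $z\le(s-1)/2$ when $s\le3$, and $z\le1$ when $s\ge3$. Thus $F(x)\ge0$. Then $G+s(x+y)>2sz=\omega$, contradicting (19).

**The set $I=\{0,\dots,k\}$.** If $l=0$, its contribution is $\delta$ times the preceding one. If $l>0$, bound $(\delta/\lambda)^{k-2}$ by one and $\lambda^{d-1}$ by $h^{d-1}$. The contribution is then at most
$$
h^{2s}\,h^{s+(d-1)/2-d(x+y+v)/2}.
$$
By (16), (19) and $t\le s$, we have $1+x+y+v<2d/\bar d$. The second exponent therefore exceeds
$$
s-\frac12+d-\frac{d^2}{\bar d}=s-\frac12+\frac{2d(s+t)}{\bar d}>\omega .
$$

There are polylogarithmically many terms, so
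$$
\widehat\Omega-\Omega\prec h^{2s+\omega-s\theta}. \tag{21}
$$

### D.3 Conclusion

Propositions 2 and 3 show that $\widehat Q\to Q^*$, $V\to V^*$ and $\widehat V-V\to0$ uniformly. They also show that $\widehat\pi_a\widehat\rho\to\nu_a^*$ in $L^2$ and that $\|\nu\|_2$ is bounded. Hence $\varphi-\mathbb E\varphi\to\varphi^*$ in $L^2$, in probability and uniformly over $\mathcal M$.

The main sample is independent of the nuisances and omits only $o(n)$ observations. Its average of $\varphi-\mathbb E\varphi$ is therefore $n^{-1}\sum_i\varphi^*(Z_i)+o_P(n^{-1/2})$. Combine this with (2), (17), (18) and (21), and take $s\theta<(2s+d)\eta$. This proves Theorem 1.

The inequalities $\vartheta_1,\vartheta_2,\vartheta_3>1/2$ are equivalent to $s>d/2-t$, $s>(d+1)/4$ and $s^2>d/2$, respectively. The inequality $\vartheta_4>1/2$ is equivalent to $s+st>d/2$, which follows from the first. Since $\varphi^*$ is bounded, the $L^2$ convergence above also gives $\widehat\sigma^2\to\operatorname{Var}\varphi^*$ in probability. The central limit theorem and Theorem 2 now prove Corollary 1. ∎

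*Proof of Remark 2.* Separate smoothness gives the second bound in (1), together with $\|P_ag\|_\infty\le L\|g\|_{-t}$ and $\|P_ag\|_{C^s}\le L\|g\|_1$. These suffice everywhere except for the bound on $z$ in Proposition 1. That bound becomes $\|z\|_\infty\prec\zeta$ and $\|z\|_{C^s}\prec\delta$.

Use (15) with $\Gamma=0$. The terms $B_i$ contribute $O_\prec(\delta h^{s+t})$, the centered terms contribute $O_\prec(\zeta n^{-1/2})$, and $\Gamma^*$ contributes $O_\prec(\delta\zeta)$. Thus (17) is replaced by $O_\prec(h^{2s+t}+\delta n^{-1/2})$. This is $o_P(n^{-1/2})$ when $s+t>d/2$. If $s>s_*$, that condition also holds after replacing $t$ by $\min\{t,s\}$. ∎

## E Proof of Theorem 2

Take $p_a(y\mid x)=q(y)$ and $r_1=-r_0=f$, with rewards in $\{-1,1\}$ drawn independently of the next state. Then $f^*=2f$ and
$$
J^*=\int(1-\gamma+\gamma q)\,|f| .
$$
The data amount to two independent samples. One is $Y_i\sim q$. The other consists of uniform points $X_i$ with signs $R_i'=(2A_i-1)R_i$ of conditional mean $f(X_i)$.

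Write $x=(u,\tau)\in\mathbb T^{d-1}\times\mathbb T$. Fix a smooth periodic $F$ with $|F|\le1/4$, $|F|+|F'|>0$, and $F(\tau)=\tau$ for $|\tau|\le1/8$. Let $f_0(x)=F(\tau)$. In every construction below, $f-f_0$ is bounded in $C^s$ and tends to zero uniformly along with its gradient. Also, $q-1$ is bounded in $C^t$ and tends to zero uniformly. The models therefore belong to $\mathcal M$ for large $L$ and $n$.

We use the standard reduction to testing. Suppose that $J^*$ concentrates under two priors around values separated by $\Delta$, with fluctuations $o_P(\Delta)$. If the two data laws are within $1/4$ in total variation, every estimator errs by at least $\Delta/3$ with probability at least $3/8-o(1)$ under some model.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products and bounds the squared total variation. It also satisfies
$$
H^2(P,P')\le\int\frac{(dP-dP')^2}{dP+dP'}\le2H^2(P,P'). \tag{22}
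$$
Below, $c>0$ is a small constant. The exponent $1/2$ follows by comparing $f_0$ with $(1+cn^{-1/2})f_0$ at $q=1$. The values differ by order $n^{-1/2}$, and $H^2\lesssim c^2$.

### E.1 The Exponent $\vartheta_1$

Let $\lambda=n^{-2/(2s+2t+d)}$. Place $M\asymp\lambda^{-d}$ disjoint cubes of side $\lambda$ in $\{1/16<\tau<1/8\}$. Let $\phi_l$ be a rescaling to cube $l$ of a fixed nonzero smooth bump that is orthogonal to affine functions. With independent uniform signs $\xi_l$, define two priors by
$$
q=1+c\lambda^t\sum_l\xi_l\phi_l,\qquad f=f_0\pm c\lambda^s\sum_l\xi_l\phi_l .
$$
On these cubes, $f_0$ is affine and $f$ is positive. Hence $J^*=\int|f_0|\pm\gamma c^2\lambda^{s+t}\sum_l\int\phi_l^2$, and the separation is of order $n^{-\vartheta_1}$.

Condition on all $X_i$ and $Y_i$, whose law is the same under both priors. The signs $\xi_l$ remain independent, with posterior means $m_l$. The number of next states in cube $l$ is independent of the signs. Given that number, $\mathbb Em_l^2$ is half the middle expression in (22) for the two laws of their locations. It follows that $\mathbb Em_l^2\lesssim c^2n\lambda^{d+2t}$.

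Let $P_+$ and $P_-$ be the laws of the responses in cube $l$ under the two signs of the reward perturbation. The two priors give the conditional laws
$$
\tfrac12(P_++P_-)\pm\tfrac12m_l(P_+-P_-).
$$
By (22), their squared Hellinger distance is at most $2m_l^2H^2(P_+,P_-)\lesssim m_l^2n_lc^2\lambda^{2s}$, where $n_l$ counts the $X_i$ in the cube. Since $n_l$ and $m_l$ are independent, summing and taking expectations gives
$$
H^2\lesssim c^4Mn^2\lambda^{2s+2t+2d}\lesssim c^4 .
$$
This proves the bound for $\vartheta_1$.

### E.2 Perturbations of the Boundary

Place $M\asymp\lambda^{-(d-1)}$ disjoint cubes of side $\lambda$ with centers $(u_l,0)$. Fix a nonzero smooth bump $0\le\phi\le1$ supported in $(-\frac12,\frac12)^{d-1}$. Fix a smooth even bump $0\le\chi\le1$ supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. For $\varepsilon\le\lambda^s$ and independent, identically distributed $\xi_l\in[-1,1]$, set
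$$
f(u,\tau)=F_*(\tau)+\varepsilon\sum_l\xi_l\,\phi\Big(\frac{u-u_l}\lambda\Big)\chi\Big(\frac\tau\lambda\Big).
$$
The profile will satisfy $F_*(0)=0$ and $F_*'=1+o(1)$ on $[-1/8,1/8]$. The density $q$ will be an even function of $\tau$ alone. Put $\varrho=1-\gamma+\gamma q$. Then
$$
J^*=\int\varrho|F_*|+\lambda^{d-1}\sum_l\int\Phi(\varepsilon\xi_l\phi(u))\,du, \tag{23}
$$
where
$$
\Phi(z)=\int\varrho(\tau)\big\{|F_*(\tau)+z\chi(\tau/\lambda)|-|F_*(\tau)|\big\}\,d\tau .
$$
For $|z|\le\varepsilon=o(\lambda)$, the only zero of $F_*+z\chi(\cdot/\lambda)$ in $[-\lambda/2,\lambda/2]$ is the solution $\tau_z$ of $F_*(\tau_z)=-z$. Evenness of $\varrho\chi$ and differentiation give
$$
\Phi(0)=\Phi'(0)=0,\qquad \Phi''(z)=\frac{2\varrho(\tau_z)}{F_*'(\tau_z)}. \tag{24}
$$

Given the $X_i$, the likelihood ratio in one cube relative to $\xi_l=0$ is $\prod_i(1+\xi_lW_i)$. Under the reference law, the $W_i$ are independent and centered, with variance at most $2\varepsilon^2$. The mixture likelihood ratio is
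$$
\mathsf L=\sum_I\mathbb E[\xi^{|I|}]\prod_{i\in I}W_i,
$$
and the products in this sum are orthogonal. The expected number of $j$-element subsets of observations in the cube is at most $(n\lambda^d)^j/j!$. If two priors share their first $k-1$ moments and $n\lambda^d\varepsilon^2\le1$, then
$$
\mathbb E(\mathsf L_1-\mathsf L_0)^2\le4\sum_{j\ge k}\frac{(2n\lambda^d\varepsilon^2)^j}{j!}\lesssim(n\lambda^d\varepsilon^2)^k. \tag{25}
$$

### E.3 The Exponent $\vartheta_2$

Take $F_*=F$, $q=1$, $\lambda=n^{-2/(4s+d+1)}$ and $\varepsilon=c\lambda^s$. Compare $\xi_l=0$ with uniform signs. By (24), $\Phi(z)=z^2$, so the values in (23) differ by order $\varepsilon^2\asymp n^{-\vartheta_2}$.

Here $\mathsf L_0=1$, so (25) with $k=2$ bounds the expected chi-square divergence in each cube, and hence its expected squared Hellinger distance. Therefore $H^2\lesssim M(n\lambda^d\varepsilon^2)^2\lesssim c^4$, which proves the bound.

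### E.4 The Exponents $\vartheta_3$ and $\vartheta_4$

Let $\alpha=\min\{t,s-1\}$, so that $\min\{\vartheta_3,\vartheta_4\}=s(2+\alpha)/(2s+d)$. If $s\alpha\ge(d-1)/2$, this exponent exceeds $\vartheta_2$ and there is nothing to prove. Assume that $s\alpha<(d-1)/2$.

Fix $\eta'>0$ and let $\lambda=n^{-(1+\eta')/(2s+d)}$. Choose $\varepsilon\in[\lambda^s/2,\lambda^s]$ with $1/(2\pi\varepsilon)$ an integer.

- If $t\le s-1$, take $F_*=F$ and $q=1+\varepsilon^t\cos(\tau/\varepsilon)$.
- If $t>s-1$, take $F_*=F+\varepsilon^s\sin(\tau/\varepsilon)$ and $q=1$.

In both cases $\tau_z=-z+O(\varepsilon^s)$. Integrating (24) twice gives, uniformly over $|z|\le\varepsilon$,
$$
\Phi(z)=z^2+c'\varepsilon^{2+\alpha}\{1-\cos(z/\varepsilon)\}+o(\varepsilon^{2+\alpha}),
$$
with $c'=2\gamma$ in the first case and $c'=-2$ in the second.

The function $g(\xi)=\int\{1-\cos(\xi\phi(u))\}\,du$ has a nonzero Taylor coefficient at every positive even order, so it is not a polynomial on $[-1,1]$. Fix $k\ge3$. By the Hahn–Banach and Riesz theorems, some signed measure on $[-1,1]$ annihilates all polynomials of degree less than $k$ but does not annihilate $g$. Its normalized positive and negative parts are two priors with the same first $k-1$ moments and different means of $g$.

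Under these priors, the quadratic contributions to the mean of (23) agree. The means of $J^*$ therefore differ by order $\varepsilon^{2+\alpha}$. Under either prior, the standard deviation of $J^*$ is $O(\varepsilon^2M^{-1/2})$, which is $o(\varepsilon^{2+\alpha})$ because $s\alpha<(d-1)/2$.

By (25), the Cauchy–Schwarz inequality and subadditivity over cubes, the total variation between the data laws is $O(Mn^{-\eta'k/2})$. It tends to zero for a sufficiently large fixed $k$. The separation is of order $n^{-(1+\eta')s(2+\alpha)/(2s+d)}$, and $\eta'>0$ is arbitrary. This completes the proof of Theorem 2. ∎
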